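\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\WW}{\mathbb W}
\newcommand{\MM}{\mathbb M}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\eps}{\varepsilon}

\title{Detecting Planted Partition in Sparse Multi-Layer Networks\\ without Conditional Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterjee, Nandy and Sadhu found the threshold for detecting two communities from a sparse multi-layer network with high-dimensional covariates, when all sources are independent given the communities. They asked what happens without this independence. We let the layers be dependent, and we let the mean and the noise covariance of the covariates depend on the network through a general local rule. We identify an explicit threshold above which a spectral method detects and weakly recovers the partition. Below it, polynomial tests fail up to a degree linear in the number of nodes. For a large class of dependence structures, including all nonnegative peer effects on assortative networks, we prove that this is also the information-theoretic threshold, at every constant average degree. For noise that is correlated along the edges, the information-theoretic threshold can be smaller by an arbitrarily large factor, even with two balanced communities. The main tool is a large deviation bound for network-dependent overlaps under the posterior of the sparse block model.
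\end{abstract}

\section{Introduction}

Many data sets record several kinds of ties among the same individuals, together with a long list of attributes for each of them. The Contextual Multi-Layer Stochastic Block Model of Ma and Nandy \cite{MN} describes such data when the individuals fall into two hidden groups. For bounded average degrees, Chatterjee, Nandy and Sadhu \cite{CNS} located the threshold for detecting and weakly recovering the groups at
\begin{equation}\label{eq:old}
\lambda_1^2+\dots+\lambda_m^2+\mu^2/\gamma=1 .
\end{equation}
Here $\lambda_k^2$ is the signal-to-noise ratio of layer $k$, and $\mu^2/\gamma$ is that of the covariates.

This additive law assumes that the layers and the covariates are independent given the groups. The last section of \cite{CNS} asks what happens when the assumption is relaxed. The question matters because the attributes of linked individuals are rarely independent. A person's behaviour responds to the groups of her neighbours, and neighbours share unobserved shocks \cite{Manski}. An edge is then both evidence about the partition and a channel through which the covariates mix. This paper determines how these two roles combine.

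Let $\sigma$ be uniform on $\{\pm1\}^n$, and write $\sigma_e=\sigma_i\sigma_j$ for a pair $e=\{i,j\}$. The \emph{type} of an edge is the nonempty set $s\subseteq[m]$ of layers that contain it. Given $\sigma$, the pairs are independent, and
\[
\PP[e\text{ is an edge of type }s\mid\sigma]=\frac{d_s(1+\theta_s\sigma_e)}{n},\qquad d_s\ge0,\quad |\theta_s|<1 .
\]
Thus the layers may be dependent on each pair. Let $G$ be the resulting graph with typed edges, and write $\theta_e=\theta_s$ when $e$ has type $s$. Put $d=\sum_sd_s$ and $\Lambda=\sum_sd_s\theta_s^2$. The graph $G$ is a labelled block model \cite{HLM}, and for $\Lambda>1$ it permits weak recovery by itself \cite{SM}. We assume throughout that $\Lambda<1$.

We also observe the $p\times n$ covariate matrix
\begin{equation}\label{eq:model}
B=\sqrt{\mu/n}\;u\,(S\sigma)^\top+Z\,\Sigma^{1/2},\qquad n/p\to\gamma\in(0,\infty).
\end{equation}
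The vector $u$ and the matrix $Z$ have independent standard Gaussian entries, independent of $(G,\sigma)$. The $n\times n$ matrices $S=S(G)$ and $\Sigma=\Sigma(G)\succ0$ are known functions of the network. The first describes how the signal spreads, and the second how the noise is correlated. Set
\[
M=\Sigma^{-1/2}S,\qquad K=M^\top M,\qquad x=M\sigma,\qquad Y=B\Sigma^{-1/2}=\sqrt{\mu/n}\,ux^\top+Z .
\]
Let $N_R(i)$ be the subgraph induced by the vertices within distance $R$ of $i$, and let $|N_R(i)|$ be its number of vertices. The only restriction on the dependence is the following.

\begin{ass}
There are integers $r,L\ge1$ such that, for every finite typed graph, $K_{ij}=0$ unless $j\in N_{r-1}(i)$, the entry $K_{ij}$ is a fixed function of the isomorphism class of $(N_{r-1}(i),i,j)$, and $\sum_j|K_{ij}|\le L|N_r(i)|^L$.
\end{ass}

Two standard models satisfy it.
\begin{itemize}
\item \emph{Peer effects.} Let $W$ be the adjacency matrix with a nonnegative weight for each type, or its row-normalized version. Covariate $a$ solves $y=\rho Wy+\sqrt{\mu/n}\,u_a(I+\beta W)\sigma+z$, where $I-\rho W$ is invertible and $z$ is standard Gaussian. Then $K=(I+\beta W)^\top(I+\beta W)$.
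\item \emph{Correlated noise.} Let $S=I$, and let the noise be a Gaussian Markov field with precision $I+\beta J^\top J$, where $J$ is the oriented edge--vertex incidence matrix. Then $K=I+\beta J^\top J$.
\end{itemize}

The threshold is expressed through the local limit of $G$. Let $T$ be the Galton--Watson tree with root $o$ in which each vertex has $\mathrm{Poi}(d_s)$ children through edges of type $s$. Give $o$ a uniform label, and let the products $\sigma_e$ be independent with means $\theta_e$. Then $C_{ij}:=\E[\sigma_i\sigma_j\mid T]$ is the product of the $\theta_e$ along the path from $i$ to $j$. Applying the rule $K$ to $T$, define
\begin{equation}\label{eq:kappa}
\kappa=\E\,(KCKC)_{oo},\qquad \bar\kappa=\E\,\big(|K|\,|C|\,|K|\,|C|\big)_{oo},
\end{equation}
with absolute values taken entrywise. We have $\kappa\le\bar\kappa<\infty$ (Appendix \ref{app:prelim}), and we exclude the trivial case $\bar\kappa=0$.

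We call the dependence \emph{aligned} if $\kappa=\bar\kappa$. This holds whenever all $\theta_s\ge0$ and $K$ has nonnegative entries, and so for peer effects of any strength $\beta\ge0$ on an assortative network. More generally, it holds if there are signs $\epsilon_s$ with $\epsilon_s\theta_s\ge0$ and $K_{ij}\prod_e\epsilon_e\ge0$, the product being over the path from $i$ to $j$. It also holds for every $K$ when all $\theta_s=0$.

\subsection{Survey of related literature}

The threshold for one sparse network is due to \cite{MNS15,Mas,MNS18}. The threshold with covariates was predicted in \cite{DSMM} and proved for bounded degree by Lu and Sen \cite{LS}. Several layers were treated in \cite{MN,CNS}. Gong, Huang and Li \cite{GHL} allow each layer to use a noisy copy of the labels. Le Minh \cite{LeMinh} gives each node a latent edge propensity and a latent feature loading, which may be dependent. He obtains a sharp recovery threshold that, like \eqref{eq:kappa}, is a sum over paths.

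In all of these models the sources are independent given i.i.d.\ attributes of the nodes. The relevant overlap of two partitions is therefore a sum over nodes that does not involve the edges. In \eqref{eq:model} the overlap is $\sigma^\top K(G)\tau$, and the graph cannot be integrated out first. We know of no earlier sharp threshold in this setting.

Several ideas used here come from other work. Aubin et al.\ \cite{Aubin} adapt a spectral method to the covariance of a structured spike, and Hong et al.\ \cite{Hong} study optimally weighted principal components. Our algorithm is of this kind. We use the conditioned second moment as in \cite{BMNN}, and we pass from small overlaps to low-degree bounds as in \cite{FP}. The exhaustive search of Section \ref{sec:gap} is the one known from sparse principal component analysis \cite{BMVVX}. The counting argument in Appendix \ref{app:large} uses the coloured configuration model of Bordenave and Caputo \cite{BC}, in the manner of the entropy inequalities of \cite{BS}. Revealing labels in random order is the coordinate localization of \cite{CE}. The main new step is Lemma \ref{lem:bethe}. It combines this localization with mass transport to bound the Bethe free energy from below, without any uniqueness of Gibbs measures.

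\subsection{Summary of our results}

\begin{enumerate}
\item In Section \ref{sec:test} we show that a polynomial-time test is consistent when $\mu^2\kappa/\gamma>1$, and that the planted model is contiguous to the null when $\mu^2\bar\kappa/\gamma<1$. For aligned dependence, the sharp threshold is therefore
\[
\frac{\mu^2}{\gamma}\;\E\,(KCKC)_{oo}=1 .
\]
\item In Section \ref{sec:rec} we prove the same statements for weak recovery.
\item In Section \ref{sec:gap} we show that, for every rule $K$, polynomial tests of degree up to a small multiple of $n$ fail when $\mu^2\kappa/\gamma<1$. We then show that with correlated noise an exhaustive search can succeed at arbitrarily small values of $\mu^2\kappa/\gamma$. So a condition such as alignment is needed for sharpness.
\end{enumerate}

\section{Testing the Presence of Planted Partition}\label{sec:test}

Let $\PP$ be the law of the model above. Let $\QQ$ be the law of $(G,B)$ when $\mu=0$ and all $\theta_s=0$, with the same $d_s$ and the same rule $\Sigma$. We test $H_0:\QQ$ against $H_1:\PP$. The following theorem is proved in Appendix \ref{app:test}.

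\begin{thm}\label{thm:test}
If $\mu^2\bar\kappa/\gamma<1$, then $\PP$ is contiguous to $\QQ$. If $\mu^2\kappa/\gamma>1$, then there is a polynomial-time test whose two error probabilities tend to zero.
\end{thm}

For $K=I$ we have $\kappa=\bar\kappa=1/(1-\Lambda)$, so the threshold is $\Lambda+\mu^2/\gamma=1$. If only singleton types occur, this is \eqref{eq:old} with $\lambda_k^2=d_k\theta_k^2$.

With peer effects the law is no longer additive. Take one layer, and let $W$ be its adjacency matrix. Then $\kappa$ is the expected sum of squares of row $o$ of $(I+\beta W)C(I+\beta W)$. Let $N,N'$ be independent $\mathrm{Poi}(d)$ variables, and put $\alpha=1+\beta\theta N$ and $\alpha'=1+\beta\theta N'$. The entries at distance $0$, $1$ and at least $2$ give
\[
\kappa=\E\big[\alpha^2+\beta^2(1-\theta^2)N\big]^2+d\,\E\big[\theta\alpha\alpha'+\beta(\alpha+\alpha')+\theta\beta^2\big]^2+\frac{d^2\big(\E[\theta\alpha+\beta]^2\big)^2}{1-d\theta^2},
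\]
where $\E[\,\cdot\,]^2$ denotes a second moment. At $\theta=0$ this is $1+6d\beta^2+(2d^2+d)\beta^4$. Thus even a layer whose edges are independent of the partition lowers the threshold.

\paragraph{Weighted Covariates and the Detecting Test.}
Define a matrix $C^{(R)}$ on $G$ as follows. Suppose $i$ and $j$ are within distance $R$, and $N_{R+r}(i)$ and $N_{R+r}(j)$ are trees with at most $R^R$ vertices. Then $C^{(R)}_{ij}$ is the product of the $\theta_e$ along the shortest path from $i$ to $j$. All other entries are zero. When $\mu^2\kappa/\gamma>1$, we can choose $t>0$ with $\gamma t^2\kappa<1<\mu t\kappa$. For a large constant $R$, set
\begin{equation}\label{eq:weights}
A=t\,\big(MC^{(R)}M^\top\big)_+,\qquad \Omega=A(I+A)^{-1},
\end{equation}
where $(\cdot)_+$ replaces negative eigenvalues by zero. The test rejects $H_0$ when $\|Y\Omega^{1/2}\|^2>(1+\delta')p+\tr A$. Here $\|\cdot\|$ is the operator norm and $\delta'>0$ is a small constant.

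\paragraph{Contiguity Regime and the Overlap of Two Partitions.}
Let $\ell_\tau(G)=\PP(G\mid\tau)/\QQ(G)$ and $\ell(G)=2^{-n}\sum_\tau\ell_\tau(G)$. The posterior given the network alone is $\pi_G(\tau)=2^{-n}\ell_\tau(G)/\ell(G)$. The second moment of the likelihood ratio involves the measure and the overlaps
\[
\WW(G,\sigma,\tau)=\QQ(G)\,\ell(G)^2\,\pi_G(\sigma)\,\pi_G(\tau),\qquad U=\frac{\sigma^\top\tau}{\sqrt n},\qquad V=\frac{\sigma^\top K\tau}{\sqrt n}.
\]
Call $G$ \emph{tame} if $\sum_v|N_{2r}(v)|^{2L+4}\le c_0n$, where $c_0=1+\E|N_{2r}(o)|^{2L+4}$. The graph is tame with probability tending to one, and $|V|=O(\sqrt n)$ on tame graphs.

The next two propositions give $V$ a Gaussian tail, first at large values and then at small values. They are proved in Appendices \ref{app:large} and \ref{app:small}.

\begin{prop}\label{prop:large}
There are sets $\mathcal E_n$ of pairs $(G,\sigma)$ with $G$ tame, such that $\PP(\mathcal E_n)\to1$ and, for every $q>0$,
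\[
\limsup_{n\to\infty}\frac1n\log\max_{(G,\sigma)\in\mathcal E_n}\pi_G\big\{\tau:\ (G,\tau)\in\mathcal E_n,\ |\sigma^\top K\tau|\ge qn\big\}\le-\frac{q^2}{2\bar\kappa}.
\]
\end{prop}

\begin{prop}\label{prop:small}
(a) The total mass of $\WW$ is bounded. For each $\eps>0$, both $\WW(|U|>\eps\sqrt n)$ and $\WW(G\text{ tame},\,|V|>\eps\sqrt n)$ are exponentially small in $n$.

(b) If $b>0$ and $b\kappa<1$, there is $\eps>0$ such that $\int e^{bV^2/2}\,\one\{G\text{ tame},\,|V|\le\eps\sqrt n\}\,d\WW=O(1)$.
\end{prop}

\section{Weak Recovery of the Planted Partition}\label{sec:rec}

\begin{defn}
A possibly randomized estimator $\hat\sigma(G,B)\in\{\pm1\}^n$ achieves weak recovery if $\liminf_n n^{-1}\E|\langle\hat\sigma,\sigma\rangle|>0$ under $\PP$.
\end{defn}

\begin{thm}\label{thm:rec}
If $\mu^2\bar\kappa/\gamma<1$, then $n^{-1}\E|\langle\hat\sigma,\sigma\rangle|\to0$ for every estimator. If $\mu^2\kappa/\gamma>1$, then weak recovery is possible in polynomial time.
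\end{thm}

The proof is in Appendix \ref{app:rec}.

\subsection{Weak recovery via a weighted singular vector}

Let $v$ be a leading unit right singular vector of $Y\Omega^{1/2}$. Let $\Pi_k$ be the coordinate projection onto $\{i:|N_r(i)|\le k\}$. For a large constant $k$, put $\hat w=\Pi_kM^\top\Omega^{1/2}v$. For a small constant $\zeta>0$, draw independent signs $\hat\sigma_i$ whose means are the numbers $\zeta\sqrt n\,\hat w_i$ clipped to $[-1,1]$. Given $S$ and $\Sigma$, the procedure needs only local computations on $G$ and a constant number of matrix decompositions.

\section{Correlated Noise and Computational Barriers}\label{sec:gap}

When the dependence is not aligned, Theorems \ref{thm:test} and \ref{thm:rec} leave an interval undecided. We first show that $\kappa$ still governs polynomial tests. Let $\mathcal P_D$ be the set of functions $f(G,B)$ that are polynomials of degree at most $D$ in $B$. Their coefficients may be arbitrary functions of $G$.

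\begin{thm}\label{thm:low}
Suppose $\mu^2\kappa/\gamma<1$. There are $c>0$ and events $\mathcal A_n$ with $\PP(\mathcal A_n)\to1$ such that
\[
\sup\Big\{\E_\PP[f\mid\mathcal A_n]:\ f\in\mathcal P_{\lfloor cn\rfloor},\ \E_\QQ f^2\le1\Big\}=O(1).
\]
\end{thm}

A bound of this form is the usual low-degree evidence that no efficient test is consistent \cite{KWB,FP}. The next theorem shows that the partition may nevertheless be recoverable far inside this region.

\begin{thm}\label{thm:gap}
Fix $\gamma>0$ and $\eta,d_0\in(0,1)$. There is $\theta_0\in(0,1)$ with the following property. Take one layer with $\theta_0<\theta<1$ and $d_0\le d\le1/\theta$, so that $\Lambda<1$. Take correlated noise with $\beta\ge2d^{-1/2}(1-\theta)^{-3/2}$. Then consistent testing and weak recovery are possible whenever $\mu^2\kappa/\gamma\ge\eta$.
\end{thm}

The reason is that differences of covariates across edges cancel most of the shared noise. Their signal lives on the few edges that join the two communities, and an exhaustive search can exploit this sparsity. Both theorems are proved in Appendix \ref{app:gap}.

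\section{Conclusion and Limitations}

Without conditional independence, the additive law \eqref{eq:old} is replaced by $\mu^2\kappa/\gamma=1$. For aligned dependence this is the threshold for all procedures, and it is attained in polynomial time. For general local dependence a spectral method still succeeds above it, and polynomial tests fail below it.

We have not determined the exact information-theoretic threshold in the non-aligned case. The critical value of $\mu^2/\gamma$ then lies between $1/\bar\kappa$ and $1/\kappa$, and it can be far below the upper end. Theorem \ref{thm:low} concerns polynomial tests and is not an unconditional hardness result. We do not treat equality at the threshold, rules $K$ of infinite range, or the estimation of $S$ and $\Sigma$.

\appendix

\section{Proof of Theorem \ref{thm:test}}\label{app:test}

\subsection{Preliminaries}\label{app:prelim}

Constants $c,c'>0$ do not depend on $n$ and may change from line to line. For vectors, $\|\cdot\|$ is the Euclidean norm. We use three standard facts.

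\emph{Local law of large numbers.} Let $g_i$ be a function of the labelled ball $N_R(i)$ that is bounded by a polynomial in $|N_R(i)|$. In a sparse block model, $n^{-1}\sum_ig_i$ converges in every $L^q$, $q<\infty$, to $\E g_o$ computed on the limiting tree.

\emph{Mass transport} \cite{AL}. Local weak limits of finite marked graphs satisfy $\E\sum_jg(o,j)=\E\sum_jg(j,o)$ for every isomorphism-invariant $g$ that is nonnegative or absolutely summable in expectation. This remains true after adding i.i.d.\ vertex marks.

\emph{Summability.} Fix $\vartheta_s\in(0,1)$ with $\vartheta_s\ge|\theta_s|$ and $\sum_sd_s\vartheta_s^2<1$, and let $\bar C_{ij}$ be the product of the $\vartheta_e$ along the path. Then for all $R$ and $q$,
\begin{equation}\label{eq:sum}
\E\sum_j\bar C_{oj}^2\,|N_R(o)|^q\,|N_R(j)|^q<\infty .
\end{equation}
Indeed, paths of length $h$ contribute $(\sum_sd_s\vartheta_s^2)^h$ times a moment of ball sizes in a path with independent copies of $T$ attached. That moment is bounded in $h$.

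Moving an endpoint by a bounded distance changes $\bar C_{ij}$ by a bounded factor. Hence \eqref{eq:sum} gives $\bar\kappa<\infty$. On $T$ we have $|C^{(R)}|\le|C|$, and $C^{(R)}\to C$ entrywise almost surely. So dominated convergence applies to \eqref{eq:kappa} when one or both copies of $C$ are replaced by $C^{(R)}$.

\subsection{Proof of the lower bound}

Let $\mathcal E_n^{(2)}$ be the event that $(G,\sigma)$ and $(G,\tau)$ both lie in $\mathcal E_n$. We claim that
\begin{equation}\label{eq:second}
\int_{\mathcal E_n^{(2)}}e^{bV^2/2}\,d\WW=O(1)\qquad\text{whenever }0<b<1/\bar\kappa .
\end{equation}
Since $\kappa\le\bar\kappa$, Proposition \ref{prop:small}(b) handles $|V|\le\eps\sqrt n$. Cover the remaining bounded range of $|V|/\sqrt n$ by finitely many intervals $[q,q']$ with $bq'^2<q^2/\bar\kappa$. Under $\WW$, the law of $\tau$ given $(G,\sigma)$ is $\pi_G$. By Proposition \ref{prop:large}, each interval contributes an exponentially small amount. This proves \eqref{eq:second}.

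Choose $b$ with $\mu^2/\gamma<b<1/\bar\kappa$. Call $(G,\sigma,u)$ \emph{good} if $(G,\sigma)\in\mathcal E_n$ and $\mu^2\|u\|^2\le bn$. This has probability tending to one. Let $\mathcal L_{\sigma,u}$ be the likelihood ratio of $(G,B)$ given $(\sigma,u)$ with respect to $\QQ$. Then
\[
\E_\QQ[\mathcal L_{\sigma,u}\mathcal L_{\tau,u'}\mid G]=\ell_\sigma(G)\ell_\tau(G)\exp\big(\mu\langle u,u'\rangle V/\sqrt n\big).
\]
The average of the exponential over $u'$ is $\exp(\mu^2\|u\|^2V^2/2n)$, which is at most $e^{bV^2/2}$ on the good event. Therefore $\tilde{\mathcal L}=\E_{\sigma,u}[\mathcal L_{\sigma,u}\one\{\text{good}\}]$ satisfies $\E_\QQ\tilde{\mathcal L}^2=O(1)$ by \eqref{eq:second}. For any events $E_n$ of the data,
\[
\PP(E_n)\le\PP(\text{not good})+\big(\E_\QQ\tilde{\mathcal L}^2\cdot\QQ(E_n)\big)^{1/2}.
\]
Contiguity follows. \qed

\subsection{Proof of the upper bound}

\begin{lem}\label{lem:spec}
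Let $A\succeq0$ and $x$ be deterministic, with $\|A\|\le c$, and let $\Omega=A(I+A)^{-1}$. Then
\[
\|Z\Omega^{1/2}\|\le\sqrt{p+\tr A}+O_P(1).
\]
Suppose also that $\tr A^2\le(1-\delta)p$ and $\mu\,x^\top Ax\ge(1+\delta)n$. Then there is $\delta'=\delta'(c,\delta)>0$ such that $\|Y\Omega^{1/2}\|^2\ge(1+2\delta')p+\tr A$ with probability tending to one.
\end{lem}

\begin{proof}
Let $g\in\mathbb R^n$ and $g'\in\mathbb R^p$ be independent standard Gaussian vectors. For unit vectors $a$, compare the processes $a^\top Zy$ and $\|y\|\langle g',a\rangle+\langle g,y\rangle$. The squared increments of the second exceed those of the first, in expectation, by
\[
(\|y\|-\|y'\|)^2+2\big(\|y\|\|y'\|-\langle y,y'\rangle\big)\big(1-\langle a,a'\rangle\big)\ge0 .
\]
Take $y=\Omega^{1/2}v=A^{1/2}(I-\Omega)^{1/2}v$ with $\|v\|=1$. By Cauchy--Schwarz, the second process is at most $(\|g'\|^2+g^\top Ag)^{1/2}$. The Sudakov--Fernique inequality and Gaussian concentration give the first claim.

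For the second claim we use \cite[Theorem 4.1]{BY}, in the following form. Consider $p$ centred Gaussian samples in dimension $(\gamma+o(1))p$. Suppose their covariance has limiting spectral distribution $H$ and one eigenvalue $\alpha$ above the support of $H$, and that all its other eigenvalues are within $o(1)$ of that support. Put $\chi(a)=a+\gamma a\int z/(a-z)\,dH(z)$. If $\chi'(\alpha)>0$, then the largest eigenvalue of the sample covariance converges to $\chi(\alpha)$.

The rows of $Y\Omega^{1/2}$ are i.i.d.\ Gaussian with covariance $\Theta=\Omega+\frac\mu n\Omega^{1/2}xx^\top\Omega^{1/2}$. Let $\alpha=1+\delta/(1+c)$. Then $\Omega(\alpha-\Omega)^{-1}\succeq A/(1+\delta)$, so $\frac\mu nx^\top\Omega(\alpha-\Omega)^{-1}x\ge1$. This means that $\|\Theta\|\ge\alpha$. The other ordered eigenvalues of $\Theta$ are at least those of $\Omega$.

The norm of the sample covariance is stochastically increasing in the population eigenvalues. So we may lower them to $\alpha$ and those of $\Omega$. Pass to a subsequence along which the spectral distribution of $\Omega$ converges to some $H$. Discard the $o(n)$ non-spike eigenvalues that are not within a suitable $o(1)$ of its support. Now $\chi(1)=\lim(1+\tr A/p)$, and for $a\ge1$,
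\[
\chi'(a)=1-\gamma\int\frac{z^2}{(a-z)^2}\,dH(z)\ge1-\lim\frac{\tr A^2}{p}\ge\delta .
\]
Hence $\chi(\alpha)\ge\chi(1)+\delta(\alpha-1)$, and $\delta'=\delta(\alpha-1)/3$ works.
\end{proof}

Take $A$ as in \eqref{eq:weights}. We have $\|M\Pi_k\|^2=\|\Pi_kK\Pi_k\|\le Lk^L$. For $k=R^R$ we also have $C^{(R)}=\Pi_kC^{(R)}\Pi_k$ and $\|C^{(R)}\|\le k$. So $\|A\|$ is bounded uniformly in $G$. Moreover,
\[
\tr A^2\le t^2\tr\big(KC^{(R)}KC^{(R)}\big),\qquad x^\top Ax\ge t\,\sigma^\top KC^{(R)}K\sigma .
\]
Divide by $n$, let $n\to\infty$, and then let $R\to\infty$. Under $\PP$ the right sides converge to $t^2\kappa$ and $t\kappa$. By the choice of $t$, for a large fixed $R$ all hypotheses of Lemma \ref{lem:spec} hold with probability tending to one. Apply the lemma conditionally on $(G,\sigma)$. Its second part controls the error under $\PP$, and its first part controls the error under $\QQ$. \qed

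\section{Proof of Proposition \ref{prop:large}}\label{app:large}

We first prove an inequality for a Bethe free energy on $T$. We then show by counting that this free energy bounds the posterior probability in question.

\subsection{Revealing the labels of a tree}

The first lemma is elementary. Its analogue for general ferromagnets is a theorem of Ding, Song and Sun \cite{DSS}.

\begin{lem}\label{lem:cov}
On a finite tree, let $\sigma$ have law proportional to $\prod_e(1+\theta_e\sigma_e)\prod_ie^{h_i\sigma_i}$, possibly conditioned on some labels. For all $w$ and $j$ there is $\lambda\in[0,1]$ such that
\[
\E[\sigma_j\mid\sigma_w]-\E\sigma_j=\lambda\,C_{wj}\,(\sigma_w-\E\sigma_w).
\]
In particular, $|\operatorname{Cov}(\sigma_w,\sigma_j)|\le|C_{wj}|$.
\end{lem}

\begin{proof}
The labels along the path from $w$ to $j$ form a Markov chain. Consider a step from $i$ to $i'$ across $e$, and let $y$ be the mean of $\sigma_{i'}$ when $e$ is removed. Then $\E[\sigma_{i'}\mid\sigma_i]=(y+\theta_e\sigma_i)/(1+y\theta_e\sigma_i)$. As an affine function of $\sigma_i\in\{\pm1\}$, this has slope $\theta_e(1-y^2)/(1-\theta_e^2y^2)$. The slopes multiply along the path.
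\end{proof}

Give the vertices of $T$ independent uniform times. For a bounded function $g$ of the labels, let $g^w$ be its conditional expectation given $T$, the times, and the labels of all vertices earlier than $w$. Let $g^w+\Delta_wg$ be its conditional expectation when $\sigma_w$ is given as well. We write $\nabla^2\Psi(a)[\delta]$ for $\delta^\top\nabla^2\Psi(a)\delta$.

\begin{lem}\label{lem:reveal}
Given $T$, let $g$ be a vector-valued function of the labels in $N_R(i)$. Then $\|\Delta_wg\|_\infty\le c_R\|g\|_\infty\bar C_{iw}$ for all $w$. If $\Psi$ is smooth near the convex hull of the range of $g$, then
\begin{equation}\label{eq:ito}
\E[\Psi(g)\mid T]-\Psi(\E[g\mid T])=\sum_w\E\Big[\int_0^1(1-z)\,\nabla^2\Psi(g^w+z\Delta_wg)[\Delta_wg]\,dz\ \Big|\ T\Big].
\end{equation}
Moreover, for all $j$ and $l$,
\begin{equation}\label{eq:abs}
\E\Big[\sum_w|\Delta_w\sigma_j\,\Delta_w\sigma_l|\ \Big|\ T\Big]=|C_{jl}| .
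\end{equation}
\end{lem}

\begin{proof}
First reveal only the labels in $N_{R'}(i)$, where $R'\ge R$. The bound on $\Delta_wg$ is trivial for $w\in N_R(i)$. For other $w$, let $v$ be the vertex of $N_R(i)$ nearest to $w$. Given $\sigma_v$ and the earlier labels, $g$ is independent of $\sigma_w$. So Lemma \ref{lem:cov} gives $\|\Delta_wg\|_\infty\le2\|g\|_\infty|C_{vw}|\le c_R\|g\|_\infty\bar C_{iw}$.

For this finite martingale, \eqref{eq:ito} is Taylor's formula summed over the steps, since the first-order terms have mean zero. Now let $R'\to\infty$. Each term converges by martingale convergence. The sum converges by domination, because $\sum_w\bar C_{iw}^2<\infty$ almost surely.

Taking $\Psi(a,a')=aa'$ gives $\E[\sum_w\Delta_w\sigma_j\Delta_w\sigma_l\mid T]=C_{jl}$. By Lemma \ref{lem:cov}, each summand is a nonnegative multiple of $C_{wj}C_{wl}$. This product equals $C_{jl}C_{wv}^2$, where $v$ is the median of $w,j,l$. So all summands are nonnegative multiples of $C_{jl}$, which proves \eqref{eq:abs}.
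\end{proof}

\subsection{A lower bound on the Bethe free energy}

For $a,a'\in[-1,1]$ define
\[
\phi(a)=\tfrac{1+a}2\log(1+a)+\tfrac{1-a}2\log(1-a),\qquad
\psi_e(a,a')=\min_\nu\big\{I(\nu)-\E_\nu\log(1+\theta_eyy')\big\}.
\]
The minimum is over laws $\nu$ of $(y,y')\in\{\pm1\}^2$ with means $a$ and $a'$, and $I(\nu)$ is the mutual information. These functions are continuous, and $\phi(0)=\psi_e(0,0)=0$.

For a finite tree $T'$, put $F_{T'}(a)=\sum_i\phi(a_i)+\sum_{e=ij}\psi_e(a_i,a_j)$. Among laws with given edge marginals, the Markov law has the largest entropy. That entropy is the sum of the vertex entropies minus the sum of the edge informations. Hence $F_{T'}(a)$ is the least relative entropy, with respect to $2^{-|T'|}\prod_e(1+\theta_e\sigma_e)$, of a law with mean $a$.

Thus $F_{T'}$ is the Legendre transform of a log-moment generating function. It is smooth on the open cube, and so is each $\psi_e$. Its Hessian is the inverse covariance matrix of a law of the kind in Lemma \ref{lem:cov}. It follows that, for all vectors $\delta$ and $v$,
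\begin{equation}\label{eq:hess}
\nabla^2F_{T'}(a)[\delta]\ \ge\ 2\langle v,\delta\rangle-|v|^\top|C|\,|v| .
\end{equation}

\begin{lem}\label{lem:bethe}
Let $f$ be a measurable function of the rooted labelled tree with values in $[-1,1]$, and let $f_i$ be its value when the root is moved to $i$. If $\E[f_o\mid T]=0$, then
\[
\mathcal B(f):=\E\Big[\phi(f_o)+\frac12\sum_{j\sim o}\psi_{oj}(f_o,f_j)\Big]\ \ge\ \frac{\big(\E[f_o\,(K\sigma)_o]\big)^2}{2\bar\kappa}.
\]
\end{lem}

\begin{proof}
Replace $f$ by $1-1/R$ times its conditional expectation given the labelled ball of radius $R$. This preserves $\E[f_o\mid T]=0$, because the law of the labels in a ball depends on $T$ only through that ball. As $R\to\infty$ these functions converge almost surely at the root, and hence at every vertex by mass transport. Both sides of the inequality converge by domination. So we may assume that $f$ depends on a ball of radius $R$ and that $|f|\le1-1/R$. The second derivatives of $\phi$ and $\psi_e$ are then bounded on the relevant range.

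Let $\Psi_i(a)=\phi(a_i)+\frac12\sum_{j\sim i}\psi_{ij}(a_i,a_j)$, and put
\[
\varrho(i,w)=\int_0^1(1-z)\,\nabla^2\Psi_i(f^w+z\Delta_wf)[\Delta_wf]\,dz .
\]
By Lemma \ref{lem:reveal}, the vertex and edge terms in $\varrho(i,w)$ have total absolute value at most $c\,|N_1(i)|\,\bar C_{iw}^2$. This is summable by \eqref{eq:sum}. Since $\Psi_o(0)=0$, identity \eqref{eq:ito} and mass transport give
\[
\mathcal B(f)=\E\sum_w\varrho(o,w)=\E\sum_i\varrho(i,o).
\]
Put $\delta_i=\Delta_of_i$ and $v=K\Delta_o\sigma$. The same two steps, applied to a product, give
\[
q:=\E[f_o(K\sigma)_o]=\E\sum_w\Delta_wf_o\,\Delta_w(K\sigma)_o=\E\langle v,\delta\rangle .
\]
By absolute convergence,
\[
\sum_i\varrho(i,o)=\lim_{R'\to\infty}\int_0^1(1-z)\,\nabla^2F_{N_{R'}(o)}(f^o+z\delta)[\delta]\,dz,
\]
where the vectors are restricted to the ball. Apply \eqref{eq:hess} with $tv$ in place of $v$, for any real $t$. Taking expectations gives
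\[
\mathcal B(f)\ge tq-\frac{t^2}2\,\E\big[|v|^\top|C|\,|v|\big].
\]
Let $\Xi=|K|\,|C|\,|K|$. By mass transport and \eqref{eq:abs},
\[
\E\big[|v|^\top|C|\,|v|\big]\le\E\sum_{j,l}\Xi_{jl}\,|\Delta_o\sigma_j\Delta_o\sigma_l|
=\E\sum_l\Xi_{ol}\sum_w|\Delta_w\sigma_o\Delta_w\sigma_l|
=\E\sum_l\Xi_{ol}|C_{ol}|=\bar\kappa .
\]
The choice $t=q/\bar\kappa$ completes the proof.
\end{proof}

\subsection{Counting partitions}

Define colours on $(G,\sigma)$ recursively. Let $\col_0(i)=\sigma_i$. Let $\col_{R+1}(i)$ consist of $\sigma_i$ and the multiset of pairs $(\text{type of }ij,\ \col_R(j))$ over the neighbours $j$ of $i$. On a tree, $\col_R(i)$ encodes the labelled ball of radius $R$.

Fix $R\ge1$. The \emph{class} of a directed edge $(i,j)$ is the triple $(\col_R(i),\text{type},\col_R(j))$. Fix a finite set $\mathcal C$ of classes that is closed under reversal, each of which occurs at the root of $T$ with positive probability. Call an edge \emph{free} if its class is in $\mathcal C$. The \emph{coarse colour} of $i$ is $\col_R(i)$ if this colour appears in a class of $\mathcal C$, and is $\sigma_i$ otherwise.

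The \emph{profile} of $\tau\in\{\pm1\}^n$ consists of two tables. The first counts vertices by coarse colour and $\tau_i$. The second counts directed free edges by class and $(\tau_i,\tau_j)$. There are $n^{O(1)}$ profiles. Let $n_\mathfrak c$ be the number of directed edges of class $\mathfrak c$, and let $\nu_\mathfrak c$ be the empirical law of $(\tau_i,\tau_j)$ on them. With $i$ a uniform vertex and $H$ the Shannon entropy, define
\[
\mathcal H(\tau)=H(\tau_i\mid\text{coarse colour of }i)-\frac1{2n}\sum_{\mathfrak c\in\mathcal C}n_\mathfrak c\,I(\nu_\mathfrak c).
\]
This depends only on the profile.

\begin{lem}\label{lem:count}
With $\PP$-probability tending to one, for every $\tau$ at most $\exp(n\mathcal H(\tau)+\sqrt n)$ partitions have the same profile as $\tau$.
\end{lem}

\begin{proof}
Cut each free edge into two half-edges. Rematch the half-edges of each class with those of the reversed class. By induction on depth, every simple graph obtained in this way has the same colours as $G$ up to depth $R+1$. So rematching defines an equivalence relation. Equivalent graphs have the same probability given $\sigma$, and each arises from the same number of matchings. Hence, given $\sigma$ and the equivalence class, $G$ is a uniform rematching conditioned to be simple.

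With probability tending to one, $n_\mathfrak c\ge cn$ for all $\mathfrak c\in\mathcal C$. Vertices that meet a free edge have bounded degree. So a uniform rematching has $O(1)$ loops and repeated edges in expectation, and at least half of all rematchings have $O(1)$ such defects. Each defect can be removed by exchanging partners with a suitable edge of the same class, since only $O(1)$ choices create a new defect. Each matching is within $O(1)$ exchanges of only $n^{O(1)}$ others. Therefore a uniform rematching is simple with probability at least $n^{-O(1)}$.

Fix a profile. At most $\exp(nH(\tau_i\mid\text{coarse colour}))$ partitions have its first table. Fix one of them, and consider a class and its reversal, comprising $N$ undirected edges. The probability that the rematching produces the law $\nu$ on them is zero if the marginals are wrong. Otherwise it is at most $n^{O(1)}e^{-NI(\nu)}$, by Stirling's formula. This also holds for a class equal to its own reversal. Different pairs of classes are matched independently.

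So the conditional expectation of the number of partitions with this profile is at most $n^{O(1)}e^{n\mathcal H}$. Markov's inequality and a union bound over profiles finish the proof.
\end{proof}

\subsection{Completion of the proof}

Enumerate the pairs $(R,\mathcal C)$. Let $\mathcal E_n$ consist of the pairs $(G,\sigma)$ such that:
\begin{itemize}
\item $G$ is tame and $\ell(G)\ge1/n$;
\item $(G,\sigma)$, rooted at a uniform vertex, is within $\eps_n$ of $(T,\sigma)$ in a fixed metric for local weak convergence;
\item the conclusion of Lemma \ref{lem:count} holds for the first $k_n$ pairs $(R,\mathcal C)$.
\end{itemize}
We have $\PP(\ell(G)<1/n)\le1/n$. If $\eps_n\to0$ and $k_n\to\infty$ slowly enough, then $\PP(\mathcal E_n)\to1$, and there are $e^{o(n)}$ joint profiles for the first $k_n$ pairs.

Take a sequence $(G,\sigma)\in\mathcal E_n$ along which the upper limit in the proposition is attained. We may assume that the set of $\tau$ in question is nonempty. Split it by joint profile. Choose the cell of largest $\pi_G$-mass, and let $\tau$ be its most probable element. Since $(G,\tau)\in\mathcal E_n$, we have $\sum_i\tau_i=o(n)$. With $a=\sum_sd_s\theta_s$, this gives
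\[
\log\ell_\tau(G)=\sum_{e\in G}\log(1+\theta_e\tau_e)+\sum_{e\notin G}\log\Big(1-\frac{a\tau_e}{n-d}\Big)=\sum_{e\in G}\log(1+\theta_e\tau_e)+o(n).
\]
For each fixed $(R,\mathcal C)$, the normalized log-probability of the set is therefore at most
\begin{equation}\label{eq:first}
\mathcal H(\tau)-\log2+\frac1n\sum_{e\in G}\log(1+\theta_e\tau_e)+o(1).
\end{equation}

Pass to a subsequence along which $(G,\sigma,\tau)$ converges locally to some $(T,\sigma,\tau)$. Both $(T,\sigma)$ and $(T,\tau)$ have the law of the labelled tree of Section 1. Tameness makes the degrees and the row sums of $|K|$ uniformly integrable. Hence $f_o=\E[\tau_o\mid T,\sigma]$ satisfies
\[
\E[f_o\mid T]=0,\qquad|\E[f_o(K\sigma)_o]|\ge q .
\]
Under the finite measure $\E\sum_{j\sim o}$, let $\nu_{oj}$ be the conditional law of $(\tau_o,\tau_j)$ given $(T,\sigma,o,j)$. Its first mean is $f_o$. By mass transport, its second mean is $f_j$.

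In \eqref{eq:first} let $n\to\infty$, then let $\mathcal C$ increase to all classes, and then let $R\to\infty$. By martingale convergence, the bound tends to
\[
-\E\phi(f_o)-\frac12\E\sum_{j\sim o}\Big[I(\nu_{oj})-\E_{\nu_{oj}}\log(1+\theta_{oj}\tau_o\tau_j)\Big]\le-\mathcal B(f).
\]
By Lemma \ref{lem:bethe}, this is at most $-q^2/(2\bar\kappa)$. \qed

\section{Proof of Proposition \ref{prop:small}}\label{app:small}

\subsection{A product representation}

We have $\WW=4^{-n}\QQ(G)\ell_\sigma(G)\ell_\tau(G)$. Given $(\sigma,\tau)$, this is a product over pairs. The factor for $e$ has total mass $1+\Lambda_n\sigma_e\tau_e/n$, where $\Lambda_n=\Lambda+(\sum_sd_s\theta_s)^2/(n-d)$. Normalizing each factor gives a probability measure $\MM$, with
\begin{equation}\label{eq:density}
\frac{d\WW}{d\MM}=\prod_e\Big(1+\frac{\Lambda_n\sigma_e\tau_e}n\Big)=\exp\Big(\frac{\Lambda_n}2(U^2-1)-\frac{\Lambda^2}4+o(1)\Big)\le c\,e^{\Lambda U^2/2}.
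\end{equation}
Under $\MM$ the vectors $\sigma$ and $\tau$ are independent and uniform, so $\MM(|U|\ge t)\le2e^{-t^2/2}$. Hence the density \eqref{eq:density} is bounded in $L^{1+\eta}(\MM)$ for some $\eta>0$. This proves the claims of part (a) about the total mass and about $U$.

Given the labels, $e$ has type $s$ under $\MM$ with probability $(1+O(1/n))\,d_s(1+\theta_s\sigma_e)(1+\theta_s\tau_e)/n$. So the local limit is $T$ with two conditionally independent labelings.

We realize $\MM$ by independent coordinates $X=(X_j)$, indexed by vertices and pairs. A vertex coordinate is $(\sigma_i,\tau_i)$. A pair coordinate is empty with probability $1-5d/n$, and otherwise is a uniform mark in $[0,1]$. The mark and $(\sigma_e,\tau_e)$ decide whether $e\in G$ and what its type is. Let $\bar G\supseteq G$ be the graph of nonempty pairs, with balls $\bar N_R(i)$. Let $\mathcal G$ be the event that $\sum_v|\bar N_{2r}(v)|^{2L+4}\le c_1n$. For large $c_1$ we have $\MM(\mathcal G)\to1$, and
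\begin{equation}\label{eq:half}
\MM(\mathcal G\mid G,\sigma,\tau)\ge1/2\qquad\text{whenever $G$ is tame.}
\end{equation}

To prove \eqref{eq:half}, note that pairs outside $G$ lie in $\bar G$ independently, each with conditional probability at most $5d/n$. Explore $\bar N_{2r}(v)$ breadth first. Call $v$ a centre, and likewise each vertex first reached by an edge outside $G$. A centre $w$ accounts for at most $z_w=|N_{2r}(w)|$ vertices. So $|\bar N_{2r}(v)|$ is dominated by the total $z$-weight of generations $0,\dots,2r$ of a branching process in which $w$ has $\mathrm{Bin}(z_w,5d/n)$ children $w'$ for each $w'$. Since $n^{-1}\sum_wz_w^{2L+4}\le c_0$, induction on the number of generations bounds the moment of order $2L+4$ of this weight by $cz_v^{2L+4}$. Markov's inequality gives \eqref{eq:half}.

Put $y_i=\sigma_i(K\tau)_i$, and define the truncations
\[
V_k=n^{-1/2}\sum_iy_i\one\{|\bar N_r(i)|\le k\},\qquad V_k'=n^{-1/2}\sigma^\top\Pi_kK\tau .
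\]
The map $\sigma\mapsto-\sigma$ preserves $\MM$, $G$ and $\bar G$. It changes the signs of $U$, $V$, $V_k$ and $V'_k$.

\subsection{Large neighbourhoods}

\begin{lem}\label{lem:tail}
There is $c>0$ such that $\MM(\mathcal G,\ |V-V_k|\ge t)\le2e^{-ckt^2}$ for all real $k,t>0$. The same bound holds with $V_k'$ in place of $V_k$.
\end{lem}

\begin{proof}
Let $\Phi$ be $\sqrt n(V-V_k)$ or $\sqrt n(V-V'_k)$. It is a sum of terms indexed by $i$. Term $i$ depends on the coordinates in $\bar N_r(i)$, and its absolute value is at most $L|\bar N_r(i)|^L\one\{|\bar N_r(i)|>k\}$.

Give vertex $v$ the weight $\omega_v=2L|\bar N_{2r}(v)|^{L+1}\one\{|\bar N_{2r}(v)|>k\}$. Give an edge of $\bar G$ the weight of its smaller endpoint, and give empty pairs weight zero. Changing a label or deleting an edge changes $\Phi$ by at most its weight, and deletions do not increase weights. We can pass from $X$ to $X'$ by deleting edges, changing labels and inserting edges. Therefore
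\[
|\Phi(X)-\Phi(X')|\le\sum_j\big(\omega_j(X)+\omega_j(X')\big)\one\{X_j\ne X'_j\}.
\]
On $\mathcal G$ we have $\sum_j\omega_j^2\le4L^2c_1n/k=:s^2$.

We use Marton's conditional transportation inequality (\cite{Marton}; see \cite[Section 8.4]{BLM}). Let $X$ have a product law, and let the law of $X'$ have relative entropy $h$ with respect to it. Then there is a coupling under which both $\E\sum_j\Pr(X_j\ne X_j'\mid X)^2$ and $\E\sum_j\Pr(X_j\ne X_j'\mid X')^2$ are at most $2h$.

By symmetry, the two events $\mathcal G\cap\{\pm\Phi\ge t\sqrt n\}$ have the same probability, say $e^{-h}>0$. Let $X^\pm$ have law $\MM$ conditioned on them. Couple each with $X\sim\MM$ as above, independently given $X$. The triangle inequality and Jensen's inequality give $\E\sum_j\Pr(X_j^+\ne X_j^-\mid X^\pm)^2\le8h$. By Cauchy--Schwarz,
\[
2t\sqrt n\le\E[\Phi(X^+)-\Phi(X^-)]\le2s\sqrt{8h}.
\]
Hence $h\ge ckt^2$.
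\end{proof}

For $k=1/2$ we have $V_k=0$. So Lemma \ref{lem:tail}, \eqref{eq:half} and H\"older's inequality prove the rest of part (a).

\subsection{Small neighbourhoods}

\begin{lem}\label{lem:md}
Fix $k$, $\eta>0$ and a linear combination $F$ of $U$ and $V_k$. Under $\MM$ we have $\Var F=O(1)$, and $F$ is asymptotically normal along any subsequence on which its variance converges. There is $\eps>0$ such that
\[
\MM(|F|\ge t)\le4\exp\Big(-\frac{t^2}{2(\Var F+\eta)}\Big)\qquad\text{for }0\le t\le\eps\sqrt n .
\]
\end{lem}

\begin{proof}
Call $i$ \emph{active} if $|\bar N_r(i)|\le k$. Then all vertices of $\bar N_{r-1}(i)$ have degree below $k$. Term $i$ of $V_k$ is unaffected by a coordinate that has no vertex in $\bar N_{r-1}(i)$. So changing one coordinate affects a bounded number of bounded terms, and $\sqrt nF$ has bounded differences.

Let $p_j$ be the probability that two independent copies of $X_j$ differ. The sum of $p_j$ over the coordinates containing any one vertex is at most $1+10d$. Order the coordinates. For any function with bounded differences, the Doob martingale has bounded increments and predictable variation at most $c\sum_jp_j=O(n)$. Let $\mathcal V$ be the predictable variation for $\sqrt nF$, so that $\E\mathcal V=n\Var F$. We claim that $\mathcal V$ also has bounded differences.

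Consider the mixed second difference of term $i$ in coordinates $j$ and $l$. If it is nonzero, then in one of the four configurations $i$ is active and both $j$ and $l$ meet $\bar N_{r-1}(i)$. To see this, start from a configuration with the fewest edges. In it $i$ must be active, and at least one coordinate, say $j$, must meet the ball. If $l$ does not, then changing $l$ must have an effect after $j$ has been changed. So the configuration with only $j$ changed has the stated property. In either case, $j$ and $l$ are joined by a path of length below $2r$ that uses neither as an edge and has all degrees below $k$.

Let $X'$ be an independent copy of $X$, and let $z,z'$ be independent copies of $X_j$. The $j$th summand of $\mathcal V$ is
\[
\frac n2\,\E_{z,z'}\Big(\E_{X'}\big[F(X_{<j},z,X'_{>j})-F(X_{<j},z',X'_{>j})\big]\Big)^2 .
\]
Changing $X_l$ changes this by at most $cp_j$ times the probability that a path as above exists in the hybrid configuration. Such a path leaves each vertex by one of its first $k$ edges in $X$ or one of its last $k$ edges in $X'$. Given $X$, $X'$ and $l$, its endpoint therefore lies in a set of bounded size that does not depend on $j$. Summing over $j$ proves the claim.

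Freedman's inequality \cite{Freedman} concerns martingales with increments bounded by $c$. It bounds the probability of a deviation of at least $t$, with predictable variation at most $v$, by $2\exp(-t^2/(2v+2ct))$. Applied to $\mathcal V$, it shows that $|\mathcal V-n\Var F|\le\eta n/2$ except with probability $2e^{-c'n}$. Applied next to $\sqrt nF$, it gives the stated tail bound for small $\eps$. Asymptotic normality follows from the martingale central limit theorem.
\end{proof}

\subsection{The limiting variance}

If (b) failed, the integrals would diverge along some sequence $n\to\infty$ with $\eps=\eps_n\to0$. So it suffices to show that every subsequence has a further subsequence along which (b) holds for some fixed $\eps$.

Choose one along which the covariance of $(U,V_k)$ under $\MM$ converges for every integer $k$. By Lemmas \ref{lem:tail} and \ref{lem:md}, $(U,V)$ converges in law to a centred Gaussian pair $(U_\infty,V_\infty)$. Its covariance is the limit, as $k\to\infty$, of the limiting covariances of $(U,V_k)$. Let $\E^*$ denote expectation under the normalization of $\WW$. By \eqref{eq:density}, under this measure $(U,V)$ converges to the law of $(U_\infty,V_\infty)$ tilted by $e^{\Lambda U_\infty^2/2}$. We claim that $V_\infty$ has variance at most $\kappa$ under the tilted law.

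Let $\Gamma=\sum_\sigma\pi_G(\sigma)\sigma\sigma^\top$. Then
\[
n^{-1}\E^*\|\Gamma\|_F^2=\E^*U^2\to\frac1{1-\Lambda}=\E\sum_jC_{oj}^2 .
\]
By H\"older's inequality, the local law of large numbers passes from $\MM$ to $\E^*$. Since $\E^*\langle\Gamma,C^{(R)}\rangle=\E^*\sigma^\top C^{(R)}\sigma$, we obtain
\[
\lim_nn^{-1}\E^*\|\Gamma-C^{(R)}\|_F^2=\E\sum_j\big(C_{oj}-C^{(R)}_{oj}\big)^2 ,
\]
and this tends to zero as $R\to\infty$. The matrix $K_k=\Pi_kK$ has bounded absolute row and column sums, and hence bounded norm. So we may replace $\Gamma$ by $C^{(R)}$ in the next trace and then let $R\to\infty$:
\[
\E^*(V'_k)^2=n^{-1}\E^*\tr(K_k^\top\Gamma K_k\Gamma)\to\E\,(K_k^\top CK_kC)_{oo}.
\]
As $k\to\infty$ the right side tends to $\kappa$. By Lemma \ref{lem:tail}, $V'_k-V$ tends to zero in probability as $n\to\infty$ and then $k\to\infty$. Fatou's lemma proves the claim.

\subsection{Completion of the proof}

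Since $b\kappa<1$, the claim gives $\E\exp\big((\Lambda U_\infty^2+bV_\infty^2)/2\big)<\infty$. So the Gaussian limit of $\xi=(\sqrt\Lambda\,U,\sqrt b\,V)$ under $\MM$ has covariance of norm less than one.

Let $\xi_k=(\sqrt\Lambda\,U,\sqrt b\,V_k)$. If $\|\xi\|\ge t$, then either $\sqrt b\,|V-V_k|\ge\eta t$, or $\langle a,\xi_k\rangle\ge(1-2\eta)t$ for some $a$ in a fixed finite set of unit vectors. Choose $\eta$ small and then $k$ large. Lemmas \ref{lem:tail} and \ref{lem:md} give $\eps_1>0$ such that, for large $n$,
\[
\MM(\mathcal G,\ \|\xi\|\ge t)\le c\,e^{-(1+\eta)t^2/2}\qquad\text{for }0\le t\le\eps_1\sqrt n .
\]
With \eqref{eq:density} and \eqref{eq:half}, this bounds the part of the integral in (b) where $\|\xi\|\le\eps_1\sqrt n$.

On the remaining part $U^2\ge\eps_1^2n/2$, provided that $b\eps^2\le\eps_1^2/2$. That event has $\WW$-mass at most $e^{-c'n}$, with $c'$ independent of $\eps$. The integrand is at most $e^{b\eps^2n/2}$. So this part tends to zero when $\eps$ is small. \qed

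\section{Proof of Theorem \ref{thm:rec}}\label{app:rec}

\paragraph{Impossibility.}
Choose $b$ with $\mu^2/\gamma<b<1/\bar\kappa$. Let $\mathcal L=\E_{\sigma,u}\mathcal L_{\sigma,u}$, and draw $(\tau,u')$ from the posterior given $(G,B)$. The joint law of the data and the two sets of parameters has density $\mathcal L_{\sigma,u}\mathcal L_{\tau,u'}/\mathcal L$ with respect to $\QQ$ and two independent copies of the prior. Both $(G,\sigma,u)$ and $(G,\tau,u')$ are good with probability tending to one. Also $\PP(\mathcal L\le\delta)\le\delta$. Hence, for all $\eps,\delta>0$,
\[
\PP(|\langle\sigma,\tau\rangle|>\eps n)\le o(1)+\delta+\frac1\delta\int_{\mathcal E^{(2)}_n}e^{bV^2/2}\,\one\{|U|>\eps\sqrt n\}\,d\WW .
\]
The integral tends to zero by H\"older's inequality, Proposition \ref{prop:small}(a), and \eqref{eq:second} with a slightly larger $b$. Thus $\E\langle\sigma,\tau\rangle^2=o(n^2)$. For any estimator,
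\[
\E\langle\hat\sigma,\sigma\rangle^2\le n\,\E\big\|\E[\sigma\sigma^\top\mid G,B]\big\|_F\le n\big(\E\langle\sigma,\tau\rangle^2\big)^{1/2}=o(n^2).
\]

\paragraph{Achievability.}
The following bounds hold with probability tending to one. By Lemma \ref{lem:spec},
\[
\sqrt{\mu/n}\;\|u\|\,|x^\top\Omega^{1/2}v|\ \ge\ \|Y\Omega^{1/2}\|-\|Z\Omega^{1/2}\|\ \ge\ c\sqrt p .
\]
So $|\sigma^\top M^\top\Omega^{1/2}v|\ge2c'\sqrt n$ for some $c'>0$. For large $k$, the local law of large numbers gives
\[
\|M(I-\Pi_k)\sigma\|^2\le\sum_iL|N_r(i)|^L\one\{|N_r(i)|>k\}\le c'^2n .
\]
Therefore $|\langle\hat w,\sigma\rangle|\ge c'\sqrt n$, while $\|\hat w\|^2\le Lk^L$. Clipping a number $y$ to $[-1,1]$ changes it by at most $y^2$. So the conditional mean of $|\langle\hat\sigma,\sigma\rangle|$ is at least $(\zeta c'-\zeta^2Lk^L)n$. This is a positive multiple of $n$ for small $\zeta$. \qed

\section{Proofs of Results in Section \ref{sec:gap}}\label{app:gap}

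\subsection{Proof of Theorem \ref{thm:low}}

Choose $b>\mu^2/\gamma$ with $b\kappa<1$. Let $\mathcal A_n$ be the event that $G$ is tame and $\mu^2\|u\|^2\le bn$.

Consider a random signal $\Theta$ observed in standard Gaussian noise. The projection of the likelihood ratio onto polynomials of degree at most $D$ has squared norm $\E\sum_{j\le D}\langle\Theta,\Theta'\rangle^j/j!$, where $\Theta'$ is an independent copy \cite[Theorem 2.6]{KWB}. Apply this to $Y$ conditionally on $G$. The inner product is $\mu\langle u,u'\rangle V/\sqrt n$.

Odd powers vanish by the symmetry of $u$. For even powers we drop the restriction on $u'$ and use $\E_{u'}\langle u,u'\rangle^{2j}=(2j-1)!!\,\|u\|^{2j}$. The square of the supremum over $\mathcal P_D$ is thus at most
\[
(1+o(1))\int\one\{G\text{ tame}\}\sum_{j\le D}\frac{(bV^2/2)^j}{j!}\,d\WW .
\]
The region $|V|\le\eps\sqrt n$ contributes $O(1)$ by Proposition \ref{prop:small}(b). By part (a), the rest has mass at most $e^{-c'n}$. There $bV^2/2\le c_2n$ for a constant $c_2$, so the sum is at most $z^{-D}e^{zc_2n}$ for every $z\in(0,1)$. Choose $z$ with $zc_2<c'/2$. Then choose $c$ so that $z^{-D}\le e^{c'n/2}$ for $D\le cn$. \qed

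\subsection{Proof of Theorem \ref{thm:gap}}

Put $\eps=1-\theta$. On $T$, the entry of $JC$ for an edge and a vertex at distance $h$ is $\pm\eps\theta^h$. The entry of $JCJ^\top$ for two distinct edges at distance $h$ is $\pm\eps^2\theta^h$, and its diagonal entries are $2\eps$. Summing squares and using mass transport gives
\[
\kappa=\frac{(1+\beta d\eps^2)^2}{1-\Lambda}+2\beta^2d\eps^2 .
\]
We have $1-\Lambda\ge\eps$ and $\beta^2\ge4/(d\eps^3)$. For small $\eps$ we also have $d\eps\le1/4$. These imply $\kappa\le3\beta^2d\eps^2$. Hence $\rho:=\mu\beta d\eps$ satisfies
\[
\rho^2\ge\mu^2d\kappa/3\ge\eta\gamma d_0/3,
\]
and this lower bound does not depend on $\eps$.

Here $M=K^{1/2}$. Let $M'$ be the matrix obtained by stacking $I$ on top of $\sqrt\beta J$. Then $O=M'K^{-1/2}$ has orthonormal columns. With a fresh standard Gaussian matrix $Z'$, form $YO^\top+Z'(I-OO^\top)$ and keep the columns indexed by edges. The result is
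\[
\tilde Y=\sqrt{\mu\beta/n}\;u\,(J\sigma)^\top+\tilde Z,
\]
where $\tilde Z$ is standard Gaussian given $(G,\sigma,u)$.

The statements below hold with probability tending to one. The graph has $(d/2+o(1))n$ edges. Under $\PP$, a fraction $\eps/2+o(1)$ of them join the two communities, so $\|J\sigma\|^2=(d\eps+o(1))n$.

Let $\mathcal N$ be the set of unit vectors proportional to a $\{0,\pm1\}$-vector supported on at most a fraction $\eps$ of the edges. Then $\log|\mathcal N|=O(n\eps\log(1/\eps))$. Gaussian concentration and a union bound give $\max_{w\in\mathcal N}\|\tilde Zw\|\le(1+\delta)\sqrt p$, where $\delta\to0$ as $\eps\to0$. Under $\PP$, the vector $w_*=J\sigma/\|J\sigma\|$ lies in $\mathcal N$, and $\|\tilde Yw_*\|^2=(1+\rho+o(1))p$.

Choose $\theta_0$ so close to one that $1+3\delta<\sqrt{1+\rho}$. The test that rejects when $\max_{w\in\mathcal N}\|\tilde Yw\|>(1+2\delta)\sqrt p$ is then consistent.

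By the triangle inequality, a maximizer $w$ satisfies $|\langle w,J\sigma\rangle|\ge2c'\sqrt n$ for some $c'>0$. Set $w$ to zero on the edges that meet a vertex of degree above $k$, and call the result $w'$. For large $k$ this changes the inner product by at most $c'\sqrt n$. So $\hat w=J^\top w'$ satisfies $|\langle\hat w,\sigma\rangle|\ge c'\sqrt n$ and $\|\hat w\|^2\le2k$. The rounding of Appendix \ref{app:rec} gives weak recovery. \qed

\end{document}
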